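# PROPER EFFICIENCY WITHOUT INVEXITY FOR MULTIOBJECTIVE CONTROL PROBLEMS ON LONG INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kuhn-Tucker weight of an efficient solution of a nonconvex multiobjective control problem is shown to support the whole set of attainable costs, up to a relative error of order $\sqrt{\kappa/N}$. It is assumed that the upper image is closed and bounded below, and that one can switch between efficient solutions at cost $\kappa$. It is also assumed that every efficient solution has $N$ subintervals on which the inequality constraints are inactive and uniform derivative and Gramian bounds hold. As an application, an efficient solution whose weights exceed this error is properly efficient, and its Geoffrion constant is estimated from both sides. For two classes of autonomous problems on $[0,T]$, under a uniqueness condition on the weights, the error is $O(T^{-1/2})$. This exponent and the constant in the underlying estimate are best possible.

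2020 *Mathematics Subject Classification.* 90C29, 90C46, 49K15.

*Key words and phrases.* Multiobjective control problems, proper efficiency, Kuhn-Tucker conditions, nonconvexity, long horizon, free boundary conditions.

## 1. Introduction

Multipliers matter in multiobjective optimization because they describe trade-offs, and some form of convexity is normally needed to make this description global. For a control problem with $p$ objectives $J=(J^1,\dots,J^p)$, Gulati, Husain and Ahmed [9] attach a Kuhn-Tucker weight $\lambda>0$ to a normal efficient solution $w^0$. Under invexity, their inequality (12) shows that $w^0$ minimizes $\lambda^TJ$, which makes it properly efficient [8]. We ask how much of this remains when invexity is dropped and the time interval is long.

Suppose that the upper image is closed and bounded below, and that one can switch between efficient solutions at cost $\kappa$. Suppose also that every efficient value is touched from inside the upper image by a paraboloid of radius $R$. We prove that the normal $\lambda$ of this paraboloid satisfies, for every feasible $w$,
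$$\lambda^T\big(J(w)-J(w^0)\big)\ge-\varepsilon\,|J(w)-J(w^0)|,\qquad \varepsilon=\sqrt{8(p-1)\kappa/R}.$$
A Gramian condition on $N$ subintervals makes $R$ proportional to $N$ and identifies $\lambda$ with the Kuhn-Tucker weight. It follows that $w^0$ is properly efficient when all its weights exceed $\varepsilon$, and that the Pareto front has no holes near $J(w^0)$ when they exceed $3\varepsilon$. For two classes of autonomous problems on $[0,T]$ whose extremals determine their weights, we verify the hypotheses with $\varepsilon=O(T^{-1/2})$. Examples show that the exponent is optimal and, for $\varepsilon\le1/p$, so is the constant in Theorem 3.2.

De Oliveira and Silva [6] characterize, through generalized convexity, the problems in which every extremal is optimal. Our problems may have nonoptimal extremals, and efficient solutions that do not minimize their weighted sum. Without convexity, additive bounds on the duality gap are known for separable programs [1, 2, 7], and exact duality is known for some infinite-horizon linear-quadratic problems [16]. Burago's method of cutting curves [3], used in control by Tran and Yu [15], gives additive errors independent of the horizon, and Lemma 3.1 below is an instance of it. An additive bound cannot decide proper efficiency, since a trade-off ratio may become infinite as the cost differences tend to zero. We know of no earlier relative estimate for the Kuhn-Tucker weight of a given efficient solution of a nonconvex control problem.

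## 2. Preliminaries and hypotheses

Inequalities between vectors are componentwise, $|\cdot|$ is the Euclidean norm, and $f_x,f_u,\dots$ are Jacobian matrices. Let $p\ge2$, let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$, and let $e=\sum e_i$. We write $H=\{\nu:e^T\nu=0\}$ and denote by $P$ the orthogonal projection onto $H$. Put
$$\sigma=|Pe_i|=\sqrt{1-1/p},\qquad \lambda_*=\min_i\lambda^i .$$

A process is a pair $w=(x,u)$ on $I=[a,b]$, where $u(t)\in\mathbb R^r$ is piecewise continuous and $x(t)\in\mathbb R^n$ is continuous and piecewise $C^1$. The problem of [9] is the following.

**(CP):** Minimize $\displaystyle J(w)=\int_a^b f(t,x,u)\,dt\in\mathbb R^p$ subject to
$$x(a)=\alpha,\quad x(b)=\beta,\qquad \dot x=h(t,x,u),\qquad g(t,x,u)\ge0 .$$

The functions $f,g,h$ are of class $C^2$. The problem without endpoint conditions is called **(CPF)**, and Sections 2–5 apply to both problems. The feasible set is $K$, and the *upper image* is $U=J(K)+\mathbb R^p_+$.

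A vector $\lambda\ge0$ with $e^T\lambda=1$ is a *Kuhn-Tucker weight* of $w$ if there are a continuous, piecewise $C^1$ function $z$ and a function $y\ge0$ such that, along $w$,
$$\dot z=f_x^T\lambda-h_x^Tz-g_x^Ty,\qquad f_u^T\lambda-h_u^Tz-g_u^Ty=0,\qquad y^Tg=0. \tag{1}$$

**Definition 2.1** ([8]). A process $w^0\in K$ is *efficient* if $w\in K$ and $J(w)\le J(w^0)$ imply $J(w)=J(w^0)$. It is *properly efficient* if, in addition, some $M>0$ has the following property: whenever $w\in K$, $d=J(w)-J(w^0)$ and $d^i<0$, one has $-d^i\le M\max_jd^j$. The infimum of these $M$ is the *Geoffrion constant* $M(w^0)$.

**Definition 2.2.** A *splice with $k$ switches* of two processes follows them alternately on $k+1$ successive intervals partitioning $I$. Its state may jump, and its cost $J$ is the integral of $f$ along it. A number $\kappa\ge0$ is a *switching cost* if, for every splice $\hat w$ of two efficient solutions with $k$ switches, some $w\in K$ satisfies $J(w)\le J(\hat w)+k\kappa e$.

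**Definition 2.3.** Let $R>0$ and $e^T\lambda=1$. An efficient solution $w$ has *radius $R$ with weight $\lambda$* if
$$J(w)+d+\Big(\frac{|Pd|^2}{2R}-\lambda^Td\Big)e\in U\qquad\text{for all }d\in\mathbb R^p. \tag{2}$$

The left side of (2) depends on $d$ only through $Pd$. Our hypotheses are:

- **(H1)** $U$ is nonempty, closed and bounded below.
- **(H2)** $\kappa$ is a switching cost.
- **(H3)** Every efficient solution has radius $R$ with some weight.

Under (H1), every $\omega\in U$ satisfies $\omega\ge J(w)$ for some efficient $w$. To see this, minimize the sum of the coordinates over the compact set $U\cap(\omega-\mathbb R^p_+)$.

Hypothesis (H3) will be derived from the following condition.

**Definition 2.4.** Let $L\ge1$. An interval $W=[t_0,t_1]\subset I$ of length at most $L$ is an *$L$-window* of a process $w$ if:

(i) for $t\in W$, at all points within distance $1/L$ of $w(t)$, we have $g>0$, and the first and second derivatives of $f$ and $h$ in $(x,u)$ have norm at most $L$;

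(ii) for every $\nu\in H$ and every solution of $\dot z=f_x^T\nu-h_x^Tz$ along $w$ on $W$,
$$\int_W|f_u^T\nu-h_u^Tz|^2\,dt\ge\frac{|\nu|^2+|z(t_1)|^2}{L}. \tag{3}$$

For $\nu=0$, inequality (3) expresses controllability of the linearized equation. For $\nu\ne0$, it says quantitatively that equations (1) on $W$ determine the weight. It is thus related to the surjectivity and linear independence assumptions of [9].

## 3. Global Kuhn-Tucker type conditions

In this section (H1) is assumed. We describe $U$ by the scalarizing function of Pascoletti and Serafini [14],
$$\varphi(\omega)=\min\{s\in\mathbb R:\ \omega+se\in U\}.$$
It satisfies
$$\varphi(\omega+se)=\varphi(\omega)-s,\qquad \varphi(\omega+d)\le\varphi(\omega)+\max_i(-d^i), \tag{4}$$
so it is continuous and nonincreasing. Also $\varphi(J(w))\le0$ for $w\in K$, with equality if $w$ is efficient.

For a given $R$, call $\lambda$ a *weight at $\omega$* if $e^T\lambda=1$ and
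$$\varphi(\omega+d)\le\varphi(\omega)-\lambda^Td+\frac{|Pd|^2}{2R}\qquad\text{for all }d\in\mathbb R^p. \tag{5}$$
Then (2) says that $\lambda$ is a weight at $J(w)$. Taking $d=-se_i$ and letting $s\downarrow0$ shows that $\lambda\ge0$, even if (5) is known only for small $d$.

The first result is an interior sphere property of the kind studied for attainable sets in [4]. Here the radius grows with the number of windows.

**Proposition 3.1.** *There is $c>0$, depending only on $L,n,r,p$, with the following property. An efficient solution $w$ having $N\ge1$ $L$-windows with disjoint interiors has radius $cN$ with some weight $\lambda$. Every Kuhn-Tucker weight of $w$ equals $\lambda$.*

**Proof.** All constants in this proof depend only on $L,n,r,p$. Fix a window $W=[t_0,t_1]$. For a control variation $v$ on $W$, let
$$\dot\xi=h_x\xi+h_uv,\qquad \xi(t_0)=0,\qquad \delta J=\int_W(f_x\xi+f_uv)\,dt .$$
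If $\nu\in\mathbb R^p$ and $\dot z=f_x^T\nu-h_x^Tz$, differentiation of $z^T\xi$ gives
$$\nu^T\delta J-z(t_1)^T\xi(t_1)=\int_W(f_u^T\nu-h_u^Tz)^Tv\,dt. \tag{6}$$

For $\zeta=(\zeta_0,\nu)\in\mathbb R^n\times H$, take the solution with $z(t_1)=-\zeta_0$ and put $v_\zeta=f_u^T\nu-h_u^Tz$. This function is piecewise continuous and linear in $\zeta$, and $\sup|v_\zeta|\le C_1|\zeta|$. Let $x_\zeta$ be the trajectory starting at $x(t_0)$ with control $u+v_\zeta$, and let $\Delta(\zeta)$ be the resulting change of the cost on $W$.

By Gronwall's inequality, for $|\zeta|\le c_1$ the new arc stays in the region of Definition 2.4(i). Moreover, $x_\zeta(t_1)$ and $\Delta(\zeta)$ are $C^2$ in $\zeta$, with first and second derivatives bounded by $C_2$. Put
$$\Phi(\zeta)=\big(x_\zeta(t_1)-x(t_1),\,P\Delta(\zeta)\big)\in\mathbb R^n\times H.$$
By (6) and (3),
$$\zeta^T\Phi'(0)\zeta=\int_W|v_\zeta|^2dt\ge|\zeta|^2/L .$$
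The inverse function theorem therefore solves $\Phi(\zeta(d))=(0,d)$ for $d\in H$, $|d|\le c_2$, with $\zeta(0)=0$ and with uniform bounds on two derivatives of $\zeta(\cdot)$.

The arc corresponding to $\zeta(d)$ has the same endpoints as the original one, so it gives a feasible modification of $w$. The cost changes by $d+b_W(d)e$, where $b_W$ is a real function with $b_W(0)=0$ and $\|b_W''\|\le C_3$. Define $\lambda_W$ by
$$e^T\lambda_W=1,\qquad \lambda_W^Td=-b_W'(0)d\quad(d\in H).$$

Use $d$ on one window $W$ and $-d$ on another window $W'$. The cost changes by at most $\big(C_3|d|^2-(\lambda_W-\lambda_{W'})^Td\big)e$. Since $w$ is efficient, $\lambda_W=\lambda_{W'}$. Let $\lambda$ be the common value.

Using $d/N$ on each window now gives
$$\varphi(J(w)+d)\le-\lambda^Td+\frac{C_3|d|^2}{2N}\qquad(d\in H,\ |d|\le c_2N).$$
In particular, $\lambda\ge0$. For $d\in H$ with $|d|>c_2N$, (4) gives
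$$\varphi(J(w)+d)+\lambda^Td\le2|d|\le\frac{2|d|^2}{c_2N}.$$
Thus (2) holds with $R=N\min(1/C_3,\,c_2/4)$.

Finally, let $\lambda'$ be a Kuhn-Tucker weight. Its multiplier $y$ vanishes on $W$, so (6) gives $\lambda'^T\delta J=0$ whenever $\xi(t_1)=0$. Differentiating the modification $\zeta(sd)$ at $s=0$ produces such a variation, with $\delta J=d-(\lambda^Td)e$. Hence $(\lambda'-\lambda)^Td=0$ for all $d\in H$, and $\lambda'=\lambda$. □

To use (H2), we need the theorem of Hobby and Rice.

**Theorem 3.1** ([10]). *Given $k$ integrable real functions on $I$, there is a step function with values $\pm1$ and at most $k$ sign changes that is orthogonal to all of them.*

**Lemma 3.1.** *Under (H1) and (H2), for all $\omega,\omega'\in\mathbb R^p$,*
$$\varphi\Big(\frac{\omega+\omega'}2\Big)\le\frac{\varphi(\omega)+\varphi(\omega')}2+(p-1)\kappa .$$

**Proof.** Choose efficient $w,w'$ with $J(w)\le\omega+\varphi(\omega)e$ and $J(w')\le\omega'+\varphi(\omega')e$. Put $D(t)=f(t,w(t))-f(t,w'(t))$.

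Since $\dim H=p-1$, Theorem 3.1 gives a sign function $s(t)$ with at most $p-1$ changes such that $\int sPD\,dt=0$. Thus $\int sD\,dt$ is a multiple of $e$. Replacing $s$ by $-s$ if necessary, we may take this multiple to be nonpositive.

The splice that follows $w$ where $s=1$ and $w'$ where $s=-1$ has cost
$$\tfrac12\big(J(w)+J(w')\big)+\tfrac12\int sD\,dt\le\tfrac12\big(J(w)+J(w')\big).$$
Now apply (H2). □

The next lemma turns this additive error into a relative one. Its dyadic step is familiar from the theory of approximately convex functions [13].

**Lemma 3.2.** *Let $\psi:\mathbb R\to\mathbb R$ be continuous, let $\delta\ge0$, and suppose that:*

(i) *$\psi\big(\frac{s+s'}2\big)\le\frac12\big(\psi(s)+\psi(s')\big)+\delta$ for all $s,s'$;*

(ii) *for each $s$ there is $q(s)$ such that $\psi(s+\tau)\le\psi(s)+q(s)\tau+\tau^2/(2R)$ for all $\tau$.*

*If $\psi(0)=q(0)=0$, then $\psi(s)\ge-\sqrt{8\delta/R}\,|s|$ for all $s$.*

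**Proof.** The case $\delta=0$ follows by a limit, so let $\delta>0$. Replacing $\psi(s)$ by $\delta^{-1}\psi(\sqrt{\delta R}\,s)$, we may assume $\delta=R=1$. By symmetry, it suffices to exclude $\psi(s_1)=-ms_1$ with $s_1>0$ and $m>\sqrt8$. Put $\theta(s)=\psi(s)+ms$. This function satisfies (i), and $\theta(0)=\theta(s_1)=0$.

Let $\sqrt2\le\tau\le3\sqrt2$. By (ii) at $0$,
$$-\theta(-\tau)-2>\sqrt8\,\tau-\tau^2/2-2\ge1 .$$
The point $(2^k-1)\tau$ is the midpoint of $-\tau$ and $(2^{k+1}-1)\tau$. Hence (i) gives
$$\theta\big((2^{k+1}-1)\tau\big)>2\theta\big((2^k-1)\tau\big)+1\qquad(k\ge0).$$
By induction, $\theta((2^k-1)\tau)>1$ for $k\ge1$. These points cover $[\sqrt2,\infty)$, because $2^{k+1}-1\le3(2^k-1)$ for $k\ge1$. Therefore
$$\theta(s)>1\qquad\text{for all }s\ge\sqrt2. \tag{7}$$

It follows that $s_1<\sqrt2$. Choose $s_0\in(0,s_1]$ minimizing $\theta$ on $[0,s_1]$. Then $\theta(s_0)\le0$. Also $q(s_0)+m\le0$, since otherwise (ii) would give smaller values of $\theta$ just to the left of $s_0$. Applying (ii) at $s_0$, we get
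$$\theta(\sqrt2)\le(\sqrt2-s_0)^2/2<1,$$
contrary to (7). □

From now on,
$$\varepsilon=\sqrt{8(p-1)\kappa/R}. \tag{8}$$

**Theorem 3.2** (Global Kuhn-Tucker type inequality). *Assume (H1)–(H3), and let the efficient solution $w^0$ have radius $R$ with weight $\lambda$. Then*
$$\lambda^T\big(J(w)-J(w^0)\big)\ge-\varepsilon\,\big|P\big(J(w)-J(w^0)\big)\big|\qquad\text{for all }w\in K. \tag{9}$$
*In particular, suppose that (H1) and (H2) hold and that every efficient solution has $N\ge1$ $L$-windows with disjoint interiors. Then (9) holds, with $R=cN$, for every Kuhn-Tucker weight of every efficient solution.*

**Proof.** Given $\omega$, choose an efficient $w'$ with $J(w')\le\omega+\varphi(\omega)e$. By (4),
$$\varphi(\omega+d)-\varphi(\omega)\le\varphi(J(w')+d).$$
So the weight of $w'$ is a weight at $\omega$. Thus there is a weight at every point.

Let $\lambda$ be a weight at $\omega$, let $\nu\in H$ be a unit vector, and put
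$$\psi(s)=\varphi(\omega+s\nu)-\varphi(\omega)+s\lambda^T\nu .$$
By Lemma 3.1 and (5), Lemma 3.2 applies with $\delta=(p-1)\kappa$. Since $\varphi(\omega+d)+\lambda^Td$ depends on $d$ only through $Pd$, we obtain
$$\varphi(\omega+d)\ge\varphi(\omega)-\lambda^Td-\varepsilon|Pd|\qquad\text{for all }d\in\mathbb R^p. \tag{10}$$

Take $\omega=J(w^0)$ and $d=J(w)-J(w^0)$. Then $\varphi(\omega)=0\ge\varphi(\omega+d)$, which proves (9). The last assertion follows from Proposition 3.1. □

For $\varepsilon=0$, (9) is inequality (12) of [9] at the Wolfe dual point associated with $w^0$.

## 4. Proper efficiency

Throughout this section, (H1)–(H3) hold and the efficient solution $w^0$ has radius $R$ with weight $\lambda$. Passing from an inequality like (9) to proper efficiency is the usual step of conic scalarization [11].

**Theorem 4.1** (Proper efficiency). *If $\lambda_*>\sigma\varepsilon$, then $w^0$ is properly efficient and*
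$$\frac{1-\lambda_*}{\lambda_*}\le M(w^0)\le\frac{1-\lambda_*+(p-1)\sigma\varepsilon}{\lambda_*-\sigma\varepsilon}. \tag{11}$$
*If $\lambda_*=0$, then $w^0$ is not properly efficient.*

**Proof.** Let $\lambda_*>\sigma\varepsilon$, let $w\in K$, and put $d=J(w)-J(w^0)$. Since $|Pd|\le\sigma\sum_j|d^j|$, (9) gives
$$\sum_{d^j<0}(\lambda^j-\sigma\varepsilon)|d^j|\le\sum_{d^j>0}(\lambda^j+\sigma\varepsilon)d^j .$$
If $d^i<0$, it follows that
$$(\lambda^i-\sigma\varepsilon)|d^i|\le\big(1-\lambda^i+(p-1)\sigma\varepsilon\big)\max_jd^j .$$
This proves proper efficiency and the upper bound.

For the remaining assertions, choose $i$ with $\lambda^i=\lambda_*$. Apply (2) to $d=s(\lambda_*e-e_i)$, for which $\lambda^Td=0$. We obtain feasible processes that lower $J^i$ by at least $s(1-\lambda_*)-O(s^2)$ and raise each other objective by at most $s\lambda_*+O(s^2)$. Let $s\downarrow0$. □

Thus, when $\varepsilon$ is small compared with $\lambda_*$, the weight determines the global constant $M(w^0)$ up to a small relative error. The next theorem excludes the holes that nonconvex Pareto fronts often have.

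**Theorem 4.2** (Absence of holes). *Let $\rho>0$ and $\lambda_*>\sigma(3\varepsilon+\rho/R)$. For every $\nu\in H$ with $|\nu|\le\rho$, there is a properly efficient $w$ with $P(J(w)-J(w^0))=\nu$. It has a weight $\lambda'$ satisfying*
$$|\lambda'-\lambda|\le2\varepsilon+|\nu|/R .$$

**Proof.** We may assume $\nu\ne0$. Put $\omega=J(w^0)$ and $\omega'=\omega+\nu+\varphi(\omega+\nu)e$, so that $\varphi(\omega)=\varphi(\omega')=0$. Choose an efficient $w$ with $J(w)\le\omega'$. Its weight $\lambda'$ is a weight at $\omega'$, so (5) gives $\lambda'^T(\omega-\omega')\le|\nu|^2/(2R)$.

Let $d\in H$ with $|d|=|\nu|$. By (10) at $\omega'$ and (5) at $\omega$,
$$-\frac{|\nu|^2}{2R}-\lambda'^Td-2\varepsilon|\nu|\le\varphi(\omega+d)\le-\lambda^Td+\frac{|\nu|^2}{2R}.$$
Since $\lambda-\lambda'\in H$, this proves the stated bound. Each component of a vector in $H$ is at most $\sigma$ times its norm in absolute value. Hence $\lambda'_*>\sigma\varepsilon$, and $w$ is properly efficient.

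Finally, put $d'=\omega'-J(w)\ge0$. For $0<s\le1$,
$$0=\varphi(\omega')\le\varphi(J(w)+sd')\le-s\lambda'^Td'+O(s^2).$$
As $\lambda'>0$, we get $d'=0$. Thus $J(w)=\omega'$. □

## 5. Autonomous problems with fixed or free boundary conditions

We now verify the hypotheses from the data. Let $I=[0,T]$, let $g$ be absent, let $f=f(x,u)$, and let $h=Ax+Bu$. The endpoints are either free or fixed independently of $T$. We consider two classes.

**(C1)** The state lies on the torus $\mathbb R^n/(2\pi\mathbb Z)^n$, and $h=u$. For some $C_0$ and every $i$, the eigenvalues of $f^i_{uu}$ lie in $[1/C_0,C_0]$, and $|f^i_x|\le C_0(1+|u|^2)$.

**(C2)** The pair $(A,B)$ is controllable, and $f^i=\frac12(|x|^2+|u|^2)+V^i(x)$, where each $V^i$ is $C^2$ with bounded gradient.

Neither class requires convexity in $x$. The preceding proofs apply unchanged on the torus. We add a uniqueness condition for the weights.

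**(H4)** No bounded $C^1$ solution $(x,u)$ of $\dot x=h$ on $\mathbb R$ satisfies (1) both for some $\lambda\ge0$ with $e^T\lambda=1$ and, with a possibly different $z$, for some nonzero $\nu\in H$ in place of $\lambda$.

**Theorem 5.1** (Long horizons). *Assume (C1) or (C2), together with (H4). There are $C$ and $T_0$ such that the following holds for $T\ge T_0$. Every efficient solution $w^0$ has exactly one Kuhn-Tucker weight $\lambda$, and (H1)–(H3) hold for these weights with*
$$R\ge T/C,\qquad\varepsilon\le C/\sqrt T .$$
*Consequently Theorems 3.2, 4.1 and 4.2 apply, and $w^0$ is properly efficient whenever $\lambda_*>C/\sqrt T$. Moreover,*
$$\lambda^TJ(w^0)-\inf_{w\in K}\lambda^TJ(w)\le C\sqrt T. \tag{12}$$

**Proof.** Let $T\ge1$.

*Step 1: (H1) and existence of weights.* Temporarily admit controls in $L^2$. Each $J^i$ is bounded below, and its sublevel sets are bounded in $W^{1,2}\times L^2$. It is weakly lower semicontinuous because $f^i$ is convex in $u$. Hence the enlarged problem satisfies (H1).

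At an efficient solution of the enlarged problem, consider admissible variations $(\xi,v)$ with $v$ continuous. The growth conditions allow differentiation under the integral. The first variations $\delta J$ form a subspace of $\mathbb R^p$ containing no strictly negative vector. This subspace is therefore orthogonal to some $\lambda\ge0$ with $e^T\lambda=1$.

For variations with $\xi(0)=0$, the functional $\lambda^T\delta J$ vanishes whenever $\xi(T)=0$. It thus equals $z_T^T\xi(T)$ for some vector $z_T$. Solve $\dot z=f_x^T\lambda-A^Tz$ with $z(T)=z_T$. By (6),
$$f_u^T\lambda=B^Tz\qquad\text{almost everywhere}.$$
For free endpoints we can take $z_T=0$, and variations of the initial point then give $z(0)=0$.

By strong convexity in $u$, the last equation determines $u$ as a $C^1$ function of $(x,z,\lambda)$. Hence $u$ is continuous, and then $x,z,u$ are $C^1$. The original and enlarged problems therefore have the same upper image and the same efficient solutions. This proves (H1) and (1).

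*Step 2: $x,u,z$ are bounded uniformly in $T$ and in the efficient solution.* In case (C1), there is a feasible process with control bounded independently of $T$. Efficiency gives $J^i(w^0)\le C_1T$ for some $i$, so $|u(t)|\le C_2$ for some $t$. By (1), the function $z^Tu-\lambda^Tf$ is constant. The bounds on $f^i_{uu}$ place it between $|u|^2/(2C_0)-C_3$ and $C_0|u|^2/2+C_3$. Hence $u$ is uniformly bounded, and so is $z=f_u^T\lambda$.

In case (C2), $u=B^Tz$. Suppose that $\max(|x|+|z|)\to\infty$ along a sequence of efficient solutions. Divide by this maximum and translate a maximum point to $0$. A subsequence converges locally uniformly to a nonzero bounded solution of
$$\dot x=Ax+BB^Tz,\qquad\dot z=x-A^Tz$$
on a closed, possibly unbounded, interval of length at least $1$. At each finite endpoint, $x=0$ or $z=0$.

We have $\frac d{dt}(z^Tx)=|x|^2+|B^Tz|^2$. Thus $z^Tx$ is bounded and monotone, and $x\in L^2$. It follows that $z^Tx$ also tends to zero at each infinite end. Hence $x\equiv0$ and $B^Tz\equiv0$. Controllability gives $z\equiv0$, a contradiction.

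*Step 3: (H2).* Given a splice with $k$ switches, cover each switching time by a closed unit interval in $I$. The components of the union have length at least $1$ and total length at most $k$.

On each component, steer in unit time from the process followed before the component to the process followed after it, and then follow the latter. At an end of $I$, either process may be used. By controllability and Step 2, all these arcs lie in a compact set independent of $T$. The largest oscillation of the functions $f^i$ on this set is a switching cost.

*Step 4: windows.* We claim that, for some integer $k$, every subinterval of length $2k$ of every efficient solution satisfies
$$\int|f_u^T\nu-B^T\tilde z|^2dt\ge\frac{|\nu|^2+|\tilde z(t_m)|^2}{k} \tag{13}$$
whenever $\nu\in H$ and $\dot{\tilde z}=f_x^T\nu-A^T\tilde z$. Here $t_m$ is the midpoint of the subinterval.

Otherwise, choose a violation for each $k$, translate its interval to $[-k,k]$, and normalize $|\nu|^2+|\tilde z(0)|^2=1$. By Steps 1 and 2 and the Arzelà-Ascoli theorem, a subsequence of $(x,u,z,\lambda,\tilde z,\nu)$ converges locally uniformly on $\mathbb R$. The limit process is bounded and satisfies (1) for both $(\lambda,z)$ and $(\nu,\tilde z)$. By (H4), $\nu=0$. Controllability then gives $\tilde z=0$, contrary to the normalization.

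By (13), Step 2 and Gronwall's inequality, every subinterval of length $2k$ is an $L$-window, with $L$ independent of $T$. Proposition 3.1 with $N=\lfloor T/(2k)\rfloor$ gives uniqueness of the weight and the bounds on $R$ and $\varepsilon$.

Finally, the infimum in (12) may be taken over efficient solutions, whose costs are $O(T)$ by Step 2. So (12) follows from (9). □

**Remark 5.1.** Condition (H4) is often easy to check. In (C1), take $f^i=|u|^2+V^i(x)$. For $\nu\in H$, equations (1) force $V_x^T\nu=0$ along the trajectory. If each $\nu^TV$ with $0\ne\nu\in H$ has only isolated critical points, the trajectory is constant, and then $V_x^T\lambda=0$ as well. Hence (H4) holds if, in addition, $\operatorname{rank}V_x\ge p-1$ everywhere.

For $p=2$, it suffices that $V^1-V^2$ be a Morse function and that $V^1,V^2$ have no common critical point. This holds for an open dense set of pairs of $C^2$ potentials.

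## 6. Sharpness of the estimates

Both examples use double-well costs and the usual lower bound for the energy of a transition between the wells [5, 12].

**Theorem 6.1** (Sharpness of the exponent). *Let $G(x)=\cos x+\sin x$. Consider (CPF) on $[0,T]$ with $\dot x=u$ and*
$$f^1=u^2+\sin^2x+G(x),\qquad f^2=u^2+\sin^2x-G(x).$$
*This problem satisfies (C1) and (H4). For every $T\ge1$, it has an efficient solution $w^0$ with a Kuhn-Tucker weight $\lambda\ge e/4$, and a feasible $w$, such that*
$$\lambda^T\big(J(w)-J(w^0)\big)\le-\sqrt T/4,\qquad\big|P\big(J(w)-J(w^0)\big)\big|\le2\sqrt2\,T .$$
*Thus the orders of $\varepsilon$ and of the bound (12) in Theorem 5.1 cannot be improved.*

**Proof.** The critical points of $G$ are $\pi/4$ modulo $\pi$, and the derivative of $\sin^2x$ equals $1$ there. So (H4) follows from Remark 5.1. Put
$$\theta=\frac1{4\sqrt T},\qquad\mu=\frac{\sin2\theta}{\cos\theta+\sin\theta}\in[\theta,2\theta],\qquad\lambda=\tfrac12(1+\mu,\,1-\mu)^T .$$
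The function $\sin^2x+\mu G(x)$ is stationary at $-\theta$ and strictly convex on $[-\pi/6,\pi/6]$. Hence $\lambda$ is a Kuhn-Tucker weight of the constant process $w^0=(-\theta,0)$, with $z=0$.

Suppose $J(w)\le J(w^0)$. Adding the two components gives
$$\int_0^T(u^2+\sin^2x)\,dt\le T\sin^2\theta\le1/16 .$$
So $|\cos x|\ge\cos\theta\ge31/32$ at some time. Since $u^2+\sin^2x\ge2|u\sin x|$, the total variation of $\cos x$ is at most $1/32$. Therefore $x$ stays within $\pi/6$ of $0$, or within $\pi/6$ of $\pi$, modulo $2\pi$.

In the second case $G(x)<0$, and $J^2(w)>0>J^2(w^0)$, which is impossible. In the first case, convexity gives $\lambda^TJ(w)\ge\lambda^TJ(w^0)$, whence $J(w)=J(w^0)$. Thus $w^0$ is efficient.

Now take $w=(\pi,0)$. Then $\lambda^TJ(w)=-\mu T\le-\sqrt T/4$, whereas $\lambda^TJ(w^0)\ge0$. The two integrals of $G$ differ by at most $2T$, which gives the last bound. □

**Theorem 6.2** (Sharpness of the constants). *Let $p\ge2$ and $\kappa,R>0$, and let $0<\varepsilon_0<\min(\varepsilon,1/p)$, with $\varepsilon$ given by (8). There is a problem (CPF) satisfying (H1)–(H3) that has an efficient, but not properly efficient, solution $w^0$. This solution has radius $R$ with a Kuhn-Tucker weight $\lambda$ such that $\lambda_*=\sigma\varepsilon_0$.*

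*Consequently, when $\varepsilon\le1/p$, neither the constant in (9) nor the threshold $\sigma\varepsilon$ in Theorem 4.1 can be lowered.*

**Proof.** *Step 1: the problem.* Complete $q=Pe_1/\sigma$ to an orthonormal basis $q,q_1,\dots,q_{p-2}$ of $H$. Put
$$\lambda'=\frac{e-e_1}{p-1},\qquad\lambda=\lambda'+\varepsilon_0q,\qquad\bar\lambda=\frac{\lambda+\lambda'}2,\qquad E=\frac{R\varepsilon_0^2}8,\qquad v_0=\frac{R\varepsilon_0}2q .$$
Then $\lambda_*=\lambda^1=\sigma\varepsilon_0$, $\lambda'_*=0$ and $\bar\lambda>0$. Since $\varepsilon_0<\varepsilon$, we can choose $\kappa_0$ with $E/(p-1)<\kappa_0<\kappa$.

Take $I=[0,1]$, a scalar state with $\dot x=u$, and controls $(u,v)\in\mathbb R\times H$. For small $\eta>0$, define
$$\chi=\sin^2\frac x2,\qquad F=\frac{\kappa_0}4\Big(\eta u^2+\frac{\sin^2x}\eta\Big),$$
$$Y=v+\chi\Big(-2v_0+\eta^{-1/4}\sum_{j=1}^{p-2}\cos(j\pi t)\,q_j\Big),\qquad f=Y+\Big(F+\frac{|v|^2}{2R}-\bar\lambda^TY\Big)e .$$
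Then $Pf=Y$ and $\bar\lambda^Tf=F+|v|^2/(2R)$. Direct calculation gives
$$\lambda^Tf=F-4E\chi+\frac{|v+v_0|^2}{2R}-E,\qquad\lambda'^Tf=F-4E(1-\chi)+\frac{|v-v_0|^2}{2R}+3E, \tag{14}$$
and
$$F\ge\kappa_0|\dot\chi|,\qquad F\ge\kappa_0\chi(1-\chi)/\eta. \tag{15}$$

In the coordinates $(x,u,v)$, let $w^0=(0,0,-v_0)$ and $w^1=(\pi,0,v_0)$. Both have $PJ=-v_0$ and $\bar\lambda^TJ=E$, so $J(w^0)=J(w^1)$. By (14), $\lambda$ is a Kuhn-Tucker weight of $w^0$, with $z=0$.

*Step 2: the hypotheses.* The argument in Step 1 of Theorem 5.1 proves (H1). Indeed, each $f^i$ is periodic in $x$, has bounded derivative in $x$, and has a constant positive definite Hessian in $(u,v)$.

Adding a constant $d\in H$ to $v$ produces exactly the point in (2), with weight $\bar\lambda-R^{-1}\int v\,dt$. This proves (H3). The weights obtained for $w^0$ and $w^1$ are $\lambda$ and $\lambda'$.

For (H2), note that $f$ is invariant under $(x,u)\mapsto(\pm x+2\pi k,\pm u)$. Two arcs can therefore be joined at no cost whenever their values of $\chi$ agree. At each switch of a splice, keep the control $v$ of the splice and move $x$ with speed $(|\sin x|+\sqrt\eta)/\eta$. Choose the direction that moves $\chi$ towards its value on the process to be joined. Stop when the two values agree, or at the next switch, or at $t=1$.

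The values must agree by the time $\chi$ reaches $0$ or $1$. So the inserted arc lasts at most $\pi\sqrt\eta$, and on it
$$\int F\,dt\le\frac{\kappa_0}2\int_0^\pi(\sin s+\sqrt\eta)\,ds=\kappa_0\Big(1+\frac{\pi\sqrt\eta}2\Big).$$
Since $F\ge0$ along the splice, each switch raises each objective by at most $\kappa_0+O(\eta^{1/4})$. This is less than $\kappa$ for small $\eta$.

*Step 3: $w^0$ is efficient for small $\eta$.* Suppose that, for a sequence $\eta\to0$, there are feasible $w$ with $J(w)\le J(w^0)$ and $J(w)\ne J(w^0)$. Then $0\le\bar\lambda^TJ(w)\le E$. Hence $\int F\,dt\le E$, and $\int v\,dt$ is bounded. As $\bar\lambda>0$, the vectors $J(w)$ are bounded too. The formula for $Y$ gives
$$\int_0^1\chi\cos(j\pi t)\,dt\to0\qquad(1\le j\le p-2).$$

By (15) and Helly's theorem, a subsequence of $\chi$ converges in $L^1$ to a step function $X$ with values $0$ and $1$. It has $k\le E/\kappa_0<p-1$ jumps, at points $t_1,\dots,t_k\in(0,1)$. If $k\ge1$, the function
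$$\Big(X(t)-\int_0^1X\Big)\prod_{l=1}^k(\cos\pi t-\cos\pi t_l)$$
has a strict constant sign almost everywhere. Its integral is nevertheless zero, because the product is a linear combination of $\cos(j\pi t)$, $0\le j\le p-2$. Hence $X$ is constant.

Suppose $X=0$, so that $m=\int\chi\,dt\to0$. If $\chi\le1/2$ throughout, (15) gives $\int F\,dt\ge\kappa_0m/(2\eta)$. Otherwise it gives $\int F\,dt\ge\kappa_0(1/2-m)$. In either case, eventually $\int F\,dt\ge8Em$.

Since $\lambda^TJ(w)\le-E$, the first identity in (14) now forces $\int F\,dt=0$, $m=0$ and $v=-v_0$. Thus $J(w)=J(w^0)$, a contradiction. If $X=1$, the same argument with $1-\chi$ and $\lambda'$ gives $J(w)=J(w^1)$, again a contradiction.

*Step 4: conclusion.* Both $w^0$ and $w^1$ are efficient. Since $\lambda'_*=0$, Theorem 4.1 shows that $w^1$ is not properly efficient. Neither is $w^0$, which has the same cost.

If (9) held at $w^0$ with a constant smaller than $\varepsilon_0$, the proof of Theorem 4.1 would make $w^0$ properly efficient. When $\varepsilon\le1/p$, we may take $\varepsilon_0$ arbitrarily close to $\varepsilon$, which proves the last assertion. □

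## 7. Mathematical programming

The long-horizon effect has no counterpart in the static problem considered at the end of [9]. Take

**(SP):** Minimize $f(x)=\big((x_1+x_2)^2-x_1,\,-x_2\big)$ subject to $x_1(1-x_1)=0$.

The point $(1,0)$ is efficient, with value $(0,0)$ and Kuhn-Tucker weight $(1/3,2/3)$. It is not properly efficient, because the feasible points $(0,s)$ have values $(s^2,-s)$. Multiplying $f$ by the length of an interval changes none of this.

In the control problems of Theorem 5.1, a change of cost can be spread over the whole interval, so $R$ grows with $T$. The cost $\kappa$ of passing from one efficient solution to another stays bounded. The decay of $\kappa/R$ is what replaces invexity.
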